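\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Hd}{\mathcal H_\delta}
\newcommand{\Nop}{\mathcal N}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Trading Memory for Derivatives: The Optimal Rate of Dilation-Invariant Local Formulas for Caputo Derivatives of Sector-Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic differentiation supplies every integer-order derivative of a smooth neural network, whereas the Caputo derivative $D^\alpha u$, $0<\alpha<1$, depends on the whole past. The Hermite Neural Solver uses derivatives to interpolate that past more accurately. We show that derivatives can replace the past altogether, and we determine how many are needed. We consider dilation-invariant formulas that express $u$ and an approximation of $D^\alpha u$ through $m$ derivatives of one auxiliary function at a single time. For functions bounded and analytic in a sector $|\arg t|<\delta$, the best such formula approximates $t^\alpha D^\alpha u$, uniformly on $0<t<\infty$, with worst-case error
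\[
m^{O(1)}\exp\bigl(-2\pi mK(k)/K'(k)\bigr),\qquad k=\delta/(\delta+2\pi),
\]
where $K,K'$ are the complete elliptic integrals. The rate is attained with positive weights, which gives a solver without time mesh or history nodes. For accretive equations with solutions in this class, the error of a trial function that satisfies the boundary conditions is at most its maximal residual plus a term of the above size. Homogeneous time-fractional diffusion with $L^2$ data is covered with $k=(2-\alpha)/(2+3\alpha)$. On the same class, no rule based on $m$ Hermite data of $u$ beats $e^{-C\sqrt m}$, and no noise-stable algorithm with a continuous $m$-dimensional state beats $e^{-Cm}$.
\end{abstract}

\section{Introduction}
Time-fractional partial differential equations describe transport and relaxation in media with memory \cite{Pod}. Two features make them expensive to solve. The Caputo derivative depends on all earlier values of the solution, and solutions typically behave like $t^\alpha$, or worse, near $t=0$.

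Classical methods treat the singularity with graded meshes \cite{SOG}. They compress the history by interval clustering \cite{McL} or by sums of exponentials \cite{LS,JZZZ,Baf,GH,OTX}. For accuracy $\varepsilon$ on $[\Delta t,T]$, the standard constructions use about $\log(1/\varepsilon)\log(T/\Delta t)$ exponentials, each carrying an auxiliary function of the space variable. If $\Delta t$ is a power of $\varepsilon$, this is of order $\log^2(1/\varepsilon)$. A root-exponential lower bound for fixed exponential states, in a forecasting model, is proved in \cite{Song}. Atanackovi\'c and Stankovi\'c \cite{AS} instead expand the derivative in moments of $u$, and algebraic error bounds for this expansion are given in \cite{PAT}. Contour quadrature converges geometrically \cite{WT}, but it approximates the solution operator of a linear autonomous problem and not the derivative itself.

Neural network solvers inherit these difficulties, because automatic differentiation does not apply to nonlocal operators \cite{Jag}. Fractional physics-informed neural networks (fPINNs) therefore insert a time-stepping formula into the loss \cite{PLK}; see \cite{JRZ} for a convergence analysis. For linear autonomous problems one can also work with the Laplace transform \cite{YXM}. Hou, Ma, Ying and Li \cite{HNS} observed that formulas based on function values leave the smoothness of the network unused. Their Hermite Neural Solver (HNS) interpolates values and derivatives at the history nodes by polynomials of degree $p$, and has consistency order $p+1-\alpha$ for $u\in C^{p+1}[0,T]$.

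The HNS thus exchanges some history nodes for derivatives. It still needs a time mesh, and its regularity assumption excludes the typical solution. Can the exchange be carried to the end, so that no history node remains? If so, how many derivatives is the memory worth?

In this paper we answer both questions for functions analytic in a sector, a class that contains the solutions of homogeneous subdiffusion problems with nonsmooth data. The key is to let the network represent an auxiliary function $v$. With $\theta=t\,\partial_t$ and two polynomials $P,Q$ of degree at most $m$, we write
\[
u=u(0)+Q(\theta)v,\qquad D^\alpha u\approx \frac{t^{-\alpha}}{\Gamma(1-\alpha)}\,P(\theta)v .
\]
Our contributions are the following.
\begin{itemize}
\item We find the optimal worst-case error of these formulas, up to a power of $m$, on functions bounded and analytic in $|\arg t|<\delta$ (Theorem~\ref{thm:main}). It is $e^{-\kappa m}$ with $\kappa=2\pi K(k)/K'(k)$ and $k=\delta/(\delta+2\pi)$. The least order giving accuracy $\varepsilon$ for $t^\alpha D^\alpha u$ on all of $(0,\infty)$ is therefore $\kappa^{-1}\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$.
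\item On the same class, every rule that samples values and consecutive derivatives of $u$ needs at least $c\log^2(1/\varepsilon)$ data (Theorem~\ref{thm:sample}). Every noise-stable algorithm with a continuous state must store at least $c\log(1/\varepsilon)$ numbers, even if it is nonlinear and time dependent (Theorem~\ref{thm:memory}).
\item The optimal rate is attained with positive weights. For accretive equations, linear or not, the resulting solver has stability constant one for all times, with no restriction on the size of the network or of its derivatives (Theorem~\ref{thm:solver}).
\item We obtain geometric error bounds for homogeneous diffusion and advection-diffusion with nonsmooth data on $(0,\infty)$, and for the Allen--Cahn equation on bounded time intervals (Section~\ref{sec:results}).
\end{itemize}

The proofs use several established tools. These are multipoint Pad\'e approximation of Markov functions \cite{GL} in its Galerkin form \cite{KDZ}, equilibrium problems with an external field \cite{GR} and with a constraint caused by discreteness \cite{Rak}, and the representation of their solutions as averages of unconstrained equilibria \cite{BR,BG}. The closest approximation problem that we know is the discrete Zolotarev problem of \cite{BG}. To our knowledge, the optimal local formula, its rate and the resulting solver bounds are new.

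\section{Preliminaries}
\subsection{Time-Fractional Partial Differential Equation}
Fix $0<\alpha<1$, and put $\gamma=\Gamma(1-\alpha)$ and $\theta=t\,\partial_t$. Let $X$ be a complex Banach space, and let $J=(0,T]$ or $J=(0,\infty)$. We consider
\begin{equation}\label{eq:pde}
D^\alpha u(t)+\Nop(t,u(t))=0\quad(t\in J),\qquad u(0)=u_0 .
\end{equation}
The spatial operator $\Nop(t,\cdot)$ includes any source term. Its domain is a subset of $X$ that encodes the boundary conditions.

\begin{definition}
A function $u$ is \emph{regular} if it is continuous on $J\cup\{0\}$ and $C^1$ on $J$, and $u$ and $\theta u$ are bounded. Its Caputo derivative is
\[
D^\alpha u(t)=\frac1\gamma\,\frac{d}{dt}\int_0^t(t-s)^{-\alpha}\bigl(u(s)-u(0)\bigr)\,ds .
\]
\end{definition}
This is the usual definition when $u'$ is integrable at $0$.

\begin{definition}
Let $\omega\ge0$. The operator $\Nop$ is \emph{$\omega$-accretive} if
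\[
\|y-z+\eta(\Nop(t,y)-\Nop(t,z))\|\ge(1-\eta\omega)\|y-z\|
\]
for all $t\in J$, all $\eta>0$ and all $y,z$ in its domain. For $\omega=0$ it is called \emph{accretive}.
\end{definition}
Monotone operators in Hilbert space and negative generators of contraction semigroups are accretive.

\subsection{The Caputo Derivative in Logarithmic Time}
Let $u$ be regular. Substitute $s=t\tau$ in the definition, differentiate, integrate by parts and put $\tau=e^{-y}$. The result is
\begin{equation}\label{eq:log}
\gamma t^\alpha D^\alpha u(t)=u(t)-u(0)+\int_0^\infty G(y)\,(\theta u)(te^{-y})\,dy,
\end{equation}
where
\[
G(y)=(1-e^{-y})^{-\alpha}-1=\sum_{n\ge1}a_ne^{-ny},\qquad a_n=\frac{\alpha(\alpha+1)\cdots(\alpha+n-1)}{n!}.
\]
We have $\alpha/n\le a_n\le1$ and $a_n=O(n^{\alpha-1})$, so $\sigma:=\sum a_n/n$ is finite. In the variable $x=\log t$, the right side of \eqref{eq:log} is a convolution operator acting on $u-u(0)$. Its symbol is
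\begin{equation}\label{eq:psi}
\Psi(s)=1+\sum_{n\ge1}a_n\frac{s}{s+n}=\frac{\Gamma(1-\alpha)\Gamma(s+1)}{\Gamma(s+1-\alpha)} .
\end{equation}

\begin{definition}
For $\delta>0$, the class $\Hd$ consists of the continuous $u:[0,\infty)\to X$ for which $x\mapsto u(e^x)$ extends to a bounded holomorphic function on $|\im x|<\delta$. The supremum norm of the extension is $\|u\|_\delta$.
\end{definition}
Thus $u$ is bounded and analytic in the sector $|\arg t|<\delta$, which for $\delta>\pi$ lies on the Riemann surface of the logarithm. Such functions are regular, by Cauchy's estimate. Only continuity is required at $t=0$. On a bounded interval we also use the weaker condition
\begin{equation}\label{eq:an}
u\in C([0,T];X)\cap C^\infty((0,T];X),\qquad \|\theta^ju(t)\|\le M\,j!\,d^{-j}\quad(0<t\le T,\ j\ge0),
\end{equation}
with constants $M,d>0$.

\begin{remark}
The Laplace symbol $z^\alpha$ has a branch point at the origin, whereas $\Psi$ is meromorphic with poles at $-1,-2,\dots$. Truncating the series \eqref{eq:psi} gives the moment expansion of \cite{AS}, which converges slowly. We shall keep the first poles almost in place and spread out the others.
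\end{remark}

\section{Methodology}
\subsection{A Review of Formulas That Use the History}
The fPINN and the HNS approximate $D^\alpha u(t)$ from \emph{Hermite data} of $u$, that is, from the value and possibly some consecutive derivatives at each of finitely many nodes. The following bound applies to every such rule. Its proof is the classical Blaschke product argument for quadrature, as in \cite{Sug}.

\begin{theorem}\label{thm:sample}
Let $\delta,\beta>0$. Consider a deterministic rule that approximates $D^\alpha u(1)$ from at most $m$ Hermite data at positive nodes. The rule may be nonlinear and adaptive. Then its error is at least $ce^{-C\sqrt m}$ for some real-valued $u$ with $\|u\|_\delta\le1$ and $|u(t)|\le|t|^\beta$ in the sector. The positive constants $c,C$ depend only on $\alpha,\beta,\delta$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Derivatives at $t=0$ of order less than $\beta$ vanish for these functions, so supplying them does not help.

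\begin{remark}
A fixed sum of decaying exponentials cannot be uniformly accurate on $\Hd$ either. Let $\mathcal Du=c_0u'+\int_0^t\phi(t-s)u'(s)\,ds$ with $\phi\in L^1(0,\infty)$. Take $u(t)=\exp(-\log^2t)$ and $u_T(t)=u(t/T)$. Then $\|u_T\|_\delta$ and $T^\alpha D^\alpha u_T(T)>0$ do not depend on $T$, while $T^\alpha\mathcal Du_T(T)=O(T^{\alpha-1})$.
\end{remark}

\subsection{Local Approximation for Caputo Fractional Derivatives}
\begin{definition}
A \emph{local formula of order $m$} is given by $R=P/Q$, where $P,Q$ are complex polynomials of degree at most $m$ and $Q$ has no zero in $\re s\ge0$. We write $R(\theta)w=P(\theta)v$, where $v$ is the unique bounded solution of $Q(\theta)v=w$, and we set
\[
D^\alpha_Ru=\gamma^{-1}t^{-\alpha}R(\theta)\bigl(u-u(0)\bigr).
\]
The formula is \emph{positive} if
\begin{equation}\label{eq:pos}
R(s)=1+\sum_{j=1}^mb_j\frac{s}{s+\lambda_j},\qquad Q(s)=\prod_{j=1}^m\Bigl(1+\frac s{\lambda_j}\Bigr),\qquad b_j\ge0,\quad\lambda_j>0 .
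\end{equation}
\end{definition}
Local formulas behave like $D^\alpha$ under dilations of time. They include the derivative and moment expansions of \cite{AS,PAT}. A positive formula acts on every bounded continuous $w$ by
\begin{equation}\label{eq:avg}
R(\theta)w=Bw-\sum_{j=1}^mb_jM_jw,\qquad B=1+\sum_{j=1}^m b_j,\qquad M_jw(t)=\lambda_j\int_0^1\tau^{\lambda_j-1}w(t\tau)\,d\tau .
\end{equation}
Each $M_jw$ is an average of past values, and it satisfies $\theta M_jw=\lambda_j(w-M_jw)$.

\paragraph{The rate}
Given $\delta>0$, define
\begin{equation}\label{eq:kappa}
k=\frac{\delta}{\delta+2\pi},\qquad \kappa=\frac{2\pi K}{K'},
\end{equation}
where $K=K(k)=\int_0^{\pi/2}(1-k^2\sin^2\phi)^{-1/2}d\phi$ and $K'=K(\sqrt{1-k^2})$.

\paragraph{Construction of the formula}
Appendix~\ref{app:nodes} specifies frequencies $0<\xi_1<\dots<\xi_m$ that depend only on $m$ and $\delta$. Let $V$ be the span of the $m$ sequences $\bigl((n+i\xi_j)^{-1}\bigr)_{n\ge1}$. Choose a basis $\phi_1,\dots,\phi_m$ of $V$ that is orthonormal for the weights $a_n$ and orthogonal for the weights $na_n$. Put
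\begin{equation}\label{eq:ritz}
\lambda_j=\sum_{n\ge1}na_n|\phi_j(n)|^2\ge1,\qquad b_j=\Bigl|\sum_{n\ge1}a_n\phi_j(n)\Bigr|^2 .
\end{equation}
Let $R_m=P_m/Q_m$ be the positive formula \eqref{eq:pos} with these coefficients. It interpolates $\Psi$ at $0$ and $\pm i\xi_j$. The coefficients come from one $m\times m$ Hermitian generalized eigenvalue problem, whose entries are, up to sign, divided differences of $\Psi(s)$ and $(\Psi(s)-1)/s$.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$ and $\delta>0$. There is $C=C(\alpha,\delta)$ such that the following hold for all $m\ge2$.
\begin{enumerate}
\item[(a)] For every Banach space $X$ and every $u\in\Hd$,
\[
\sup_{t>0}\,t^\alpha\|D^\alpha u(t)-D^\alpha_{R_m}u(t)\|\le m^Ce^{-\kappa m}\|u\|_\delta .
\]
\item[(b)] For every local formula $R$ of order $m$, positive or not, there is a scalar $u$ with $\|u\|_\delta\le1$ and
\[
\sup_{t>0}\,t^\alpha|D^\alpha u(t)-D^\alpha_Ru(t)|\ge m^{-C}e^{-\kappa m}.
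\]
\item[(c)] If $u$ only satisfies \eqref{eq:an}, then $t^\alpha\|D^\alpha u-D^\alpha_{R_m}u\|\le C_1Me^{-c_1m}$ on $(0,T]$, where $C_1,c_1>0$ depend only on $\alpha,\delta,d$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. The exponent $\kappa$ depends on the sector and not on $\alpha$. It satisfies $\kappa\sim\pi^2/\log(1/\delta)$ as $\delta\to0$ and $\kappa\sim2\log\delta$ as $\delta\to\infty$.

\paragraph{General algorithms}
Giving up linearity and dilation invariance does not lead to faster than geometric convergence, as long as the method tolerates noise. Consider an algorithm that assigns an output function $\mathcal Du$ to each real regular $u$ on $(0,\infty)$. We say that it \emph{stores $m$ numbers} if its output on $[1,\infty)$ is determined by $u|_{[1,\infty)}$ and a state $S(u)\in\mathbb R^m$, where $S$ is continuous on every finite-dimensional subspace.

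\begin{theorem}\label{thm:memory}
Suppose that an algorithm stores $m\ge1$ numbers and that
\begin{equation}\label{eq:robust}
\sup_{t>0}\,t^\alpha|\mathcal Du-D^\alpha u|\le\varepsilon\|u_1\|_\delta+C_0\bigl(\|u_2\|_\infty+\|\theta u_2\|_\infty\bigr)
\end{equation}
whenever $u=u_1+u_2$ with real $u_1\in\Hd$ and real regular $u_2$. Then $\varepsilon\ge e^{-Cm}$, where $C=C(\alpha,\delta,C_0)$.
\end{theorem}
The proof, in Appendix~\ref{app:lower}, uses the Borsuk--Ulam theorem in the manner of \cite{DHM}. The formula $R_m$ stores the $m+1$ numbers $u(0)$ and $M_ju(1)$. By Theorem~\ref{thm:main}(a) and \eqref{eq:crude} below, it satisfies \eqref{eq:robust} with $\varepsilon=m^Ce^{-\kappa m}$ and $C_0=4\sigma/\gamma$. In this model, the memory needed for accuracy $\varepsilon$ is therefore of exact order $\log(1/\varepsilon)$.

\subsection{Time-Fractional Local Neural Solver}
Let $v:J\to X$ be a function for which $v,\theta v,\dots,\theta^mv$ are bounded and continuous. On a bounded space-time domain, a smooth network with inputs $(\boldsymbol x,t)$ or $(\boldsymbol x,t^\alpha)$ has this property. We take the trial solution and the residual to be
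\begin{equation}\label{eq:trial}
\tilde u=u_0+Q_m(\theta)v,\qquad r=P_m(\theta)v+\gamma t^\alpha\Nop(t,\tilde u).
\end{equation}
Both are obtained by automatic differentiation at a single time. By \eqref{eq:avg}, the residual can also be written as
\begin{equation}\label{eq:res}
r=R_m(\theta)(\tilde u-u_0)+\gamma t^\alpha\Nop(t,\tilde u),
\end{equation}
which makes sense for any bounded continuous $\tilde u$ with values in the domain of $\Nop$.

\begin{theorem}\label{thm:solver}
Let $m\ge2$, let $\Nop$ be $\omega$-accretive, and let $u$ solve \eqref{eq:pde}. Let $\tilde u:J\to X$ be bounded and continuous, with values in the domain of $\Nop$ and residual \eqref{eq:res}.
\begin{enumerate}
\item[(a)] If $\omega=0$ and $u\in\Hd$, then, with $C=C(\alpha,\delta)$,
\[
\sup_J\|\tilde u-u\|\le\sup_J\|r\|+m^Ce^{-\kappa m}\|u\|_\delta .
\]
\item[(b)] If $\omega\ge0$, $J=(0,T]$ and $u$ satisfies \eqref{eq:an}, then for $m\ge m_0$
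\[
\sup_J\|\tilde u-u\|\le C_2\bigl(\sup_J\|r\|+Me^{-c_1m}\bigr),
\]
where $m_0$ and $C_2$ depend only on $\alpha,\delta,d,\omega,T$.
\item[(c)] The exponent in (a) is optimal among positive formulas. If $R_m$ is replaced in \eqref{eq:res} by any positive formula of order $m$, there are a scalar problem $D^\alpha u=f(t)$ on $(0,\infty)$ with $\|u\|_\delta\le1$ and a function $\tilde u$ with $r=0$ such that $\sup|\tilde u-u|\ge m^{-C}e^{-\kappa m}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:solver}.

\begin{remark}
The form \eqref{eq:trial} does not restrict the trial solution, since every bounded continuous $\tilde u$ arises from $v=M_1\cdots M_m(\tilde u-u_0)$. In particular the exact solution is a trial solution. Its residual is geometrically small by Theorem~\ref{thm:main}, and its $v$ is an average of dilates of $u-u_0$.
\end{remark}

\paragraph{The local system}
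Independently of neural networks, the equation $r=0$ is a system without memory for bounded functions $U,U_1,\dots,U_m$:
\begin{equation}\label{eq:sys}
U-u_0+\sum_{j=1}^mb_j(U-U_j)+\gamma t^\alpha\Nop(t,U)=0,\qquad tU_j'=\lambda_j(U-U_j).
\end{equation}
Suppose that $\Nop(t,\cdot)=A$ is accretive, $A(0)=0$, and $I+\eta A$ is onto for all $\eta>0$. Then \eqref{eq:sys} has exactly one bounded continuous solution on $(0,\infty)$. Indeed, it is equivalent to
\[
U=(I+\gamma t^\alpha B^{-1}A)^{-1}\Bigl[B^{-1}\Bigl(u_0+\sum_jb_jM_jU\Bigr)\Bigr].
\]
The resolvent is nonexpansive, fixes $0$ and is continuous in its parameter, so the right side is a contraction with factor $(B-1)/B$ in the supremum norm. If the resolvent preserves order, the fixed point iteration shows that $u_0\mapsto U$ does too.

\section{Results}\label{sec:results}
We now verify the hypotheses for three model problems. The statements in this section are consequences of the theorems; no numerical experiments are reported.

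\subsection{Time-Fractional diffusion equation}
\begin{corollary}\label{cor:diff}
Let $A\ge0$ be self-adjoint in a Hilbert space $X$, and let $u_0\in X$. Let $u$ solve $D^\alpha u+Au=0$, $u(0)=u_0$, and let $U$ solve \eqref{eq:sys} with $\delta=\pi/\alpha-\pi/2$. Then, for $m\ge2$,
\[
\sup_{t>0}\|U(t)-u(t)\|\le m^{C(\alpha)}\exp\Bigl(-2\pi m\frac{K(k)}{K'(k)}\Bigr)\|u_0\|,\qquad k=\frac{2-\alpha}{2+3\alpha}.
\]
\end{corollary}
\begin{proof}
The solution is $u(t)=E_\alpha(-t^\alpha A)u_0$. The Mittag-Leffler function $E_\alpha(-z)$ is bounded for $|\arg z|\le\pi-\alpha\pi/2=\alpha\delta$ \cite[Theorems 1.5 and 1.6]{Pod}. The spectral theorem gives $\|u\|_\delta\le C(\alpha)\|u_0\|$, and Theorem~\ref{thm:solver}(a) applies.
\end{proof}
This covers the scalar relaxation equation, the Dirichlet Laplacian with $L^2$ data, and its symmetric discretizations. Table~\ref{tab:rate} lists the rate. Since $k>1/5$, we have $e^\kappa>27$ for every $\alpha$.

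\begin{table}[htbp]
\centering
\caption{The exponent in Corollary~\ref{cor:diff}, evaluated from \eqref{eq:kappa} and rounded.}\label{tab:rate}
\begin{tabular}{lcccc}
\toprule
$\alpha$ & $0.3$ & $0.5$ & $0.7$ & $0.9$\\
\midrule
$k$ & $17/29$ & $3/7$ & $13/41$ & $11/47$\\
$\kappa$ & $5.43$ & $4.52$ & $3.93$ & $3.49$\\
$e^\kappa$ & $227$ & $92$ & $51$ & $33$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Time-Fractional advection-diffusion equation}
\begin{corollary}
Let $-A$ generate a strongly continuous contraction semigroup on $X$, let $u_0\in X$, and let $0<\delta<(1-\alpha)\pi/(2\alpha)$. Then, for $m\ge2$, the solutions of \eqref{eq:pde} and \eqref{eq:sys} with $\Nop=A$ satisfy
\[
\sup_{t>0}\|U(t)-u(t)\|\le m^{C(\alpha,\delta)}e^{-\kappa m}\|u_0\|.
\]
\end{corollary}
\begin{proof}
The solution is given by Laplace inversion \cite{Baj}:
\begin{equation}\label{eq:contour}
u(t)=S_0(t)u_0=\frac1{2\pi i}\int e^\zeta\zeta^{\alpha-1}(\zeta^\alpha+t^\alpha A)^{-1}u_0\,d\zeta .
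\end{equation}
The contour consists of the rays $\arg\zeta=\pm\vartheta$, $|\zeta|\ge1$, and the unit arc through $1$ that joins them. Choose $\vartheta\in(\pi/2,\pi)$ with $\alpha(\vartheta+\delta)<\pi/2$. Since $\|(z+A)^{-1}\|\le1/\re z$, we have $\|(\zeta^\alpha+e^{\alpha x}A)^{-1}\|\le C|\zeta|^{-\alpha}$ for $|\im x|<\delta$. Hence $\|u\|_\delta\le C(\alpha,\delta)\|u_0\|$, and Theorem~\ref{thm:solver}(a) applies.
\end{proof}
For $A=-\nu\Delta+\boldsymbol b\cdot\nabla$ with constant coefficients on a torus, the bound is independent of the dimension, of $\boldsymbol b$ and of $\nu\ge0$.

\subsection{Time-Fractional Allen--Cahn equation}
Let $X$ be the space of continuous functions on a torus and let $A=-\Delta$. Put $F(u)=u-u^3$ and $\Nop(u)=Au-F(u)$, defined on the real functions in the domain of $A$.

\begin{corollary}
Let $u\in C([0,T];X)$ be a real mild solution of $D^\alpha u+Au=F(u)$. Then $u$ satisfies \eqref{eq:an} for some $M,d>0$, and the bound of Theorem~\ref{thm:solver}(b) holds in the maximum norm.
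\end{corollary}
\begin{proof}
Evaluating at a point where $|y-z|$ is largest shows that $\Nop$ is $1$-accretive. For \eqref{eq:an} we use Angenent's parameter trick \cite{Ang}. Mild solutions are the solutions, for $\rho=1$, of
\[
w(t)=S_0(\rho t)u_0+\rho\int_0^tS_1(\rho(t-s))F(w(s))\,ds,\qquad S_1(t)=\frac{t^{\alpha-1}}{2\pi i}\int e^\zeta(\zeta^\alpha+t^\alpha A)^{-1}d\zeta .
\]
As in \eqref{eq:contour}, $S_0(t)$ and $t^{1-\alpha}S_1(t)$ are bounded and holomorphic in a sector. The equation is therefore holomorphic in $(\rho,w)\in\mathbb C\times C([0,T];X)$ near $(1,u)$. Its derivative in $w$ is the identity minus a weakly singular Volterra operator, which is invertible. The implicit function theorem gives a locally unique solution $w_\rho$, holomorphic in $\rho$.

For real $\rho\le1$ near $1$, the function $u(\rho\,\cdot)$ solves the same equation, so $w_\rho(t)=u(\rho t)$. Hence $u$ is smooth on $(0,T]$ and $\theta^ju=(\rho\partial_\rho)^jw_\rho|_{\rho=1}$. Cauchy's estimate in $\log\rho$ gives \eqref{eq:an}.

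Finally, a mild solution satisfies
\[
\frac1\gamma\int_0^t(t-s)^{-\alpha}(u-u_0)\,ds+A\int_0^tu\,ds=\int_0^tF(u)\,ds .
\]
The first term is differentiable because $u$ is regular. Since $A$ is closed, \eqref{eq:pde} holds for every $t>0$.
\end{proof}

\section{Conclusion and Discussion}
For functions bounded and analytic in a sector, the memory of the Caputo derivative can be replaced by about $\kappa^{-1}\log(1/\varepsilon)$ derivatives at one time, whatever the time horizon. No dilation-invariant local formula needs asymptotically fewer. Positivity costs nothing in the exponent, and for accretive equations it turns a small residual into a small error.

The results have several limits. The lower bounds are worst-case statements for the class $\Hd$ and not for each individual solution. For general algorithms we determine the order of the memory but not its constant. The power of $m$ is not computed, and the constants depend on $\alpha$ and $\delta$. Solutions that oscillate at a fixed frequency for all time do not belong to $\Hd$. Theorem~\ref{thm:solver} assumes exact boundary conditions and uses the supremum of the residual, so it does not address sampling, training or rounding errors.

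\appendix
\section{Choice of the Interpolation Points}\label{app:nodes}
In the appendices, $C$ and $c$ are positive constants that depend only on $\alpha$ and $\delta$, unless stated otherwise. The first lemma gives the limiting distributions of the poles and the interpolation points. The slope condition on $Y_1$ reflects the unit spacing of the poles of $\Psi$.

\begin{lemma}\label{lem:pot}
There are numbers $0<L_1<1$ and $L_2>0$, and continuous increasing functions $Y_1,Y_2$ on $[0,1)$ vanishing at $0$, with the following properties. We have $Y_1(p)=p$ for $p\le L_1$, and for $p<p'$
\begin{equation}\label{eq:Y}
\begin{aligned}
Y_1(p')-Y_1(p)&\ge p'-p,& Y_1(p)&\le C(1-p)^{-2},\\
Y_2(p')-Y_2(p)&\ge c(p'-p)^2,& Y_2(p)&\le L_2 .
\end{aligned}
\end{equation}
The function
\[
g(z)=\int_0^1\bigl(\log|z^2+Y_2(p)^2|-2\log|z+Y_1(p)|\bigr)\,dp
\]
satisfies $g\le0$ on $\mathbb C$ and $g=0$ on $(-\infty,-L_1]$. For real $\xi$ it satisfies $g(i\xi)\le\delta|\xi|-\kappa$, with equality if $|\xi|\le L_2$.
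\end{lemma}
\begin{proof}
\emph{Step 1: a condenser potential.} Put
\[
L_1=\frac{\pi}{2(1+k)K'},\qquad L_2=\frac{1-k^2}{2k}L_1 .
\]
Then $L_1<1$, because $K'>\pi/2$. On the first quadrant define
\[
q(\eta)=\sqrt{(k^2-\eta^2)(1-\eta^2)},\quad q(0)=k,\qquad z(\eta)=-\frac{L_1}kq(\eta),\qquad H(\eta)=\int_0^\eta\frac{d\eta'}{q(\eta')} .
\]
We have $q^2=(\eta^2-\frac{1+k^2}2)^2-(\frac{1-k^2}2)^2$. Hence $z$ maps the quadrant conformally onto the upper half-plane minus the slit $(0,iL_2]$. The imaginary axis goes to $(-\infty,-L_1]$, and $[k,1]$ goes to the two sides of the slit. The Schwarz--Christoffel map $H$ sends the quadrant onto the rectangle $(0,K)\times(0,K')$. It takes the imaginary axis to the left side and $[k,1]$ to the right side.

Define $h(z(\eta))=-(2\pi/K')\re H(\eta)$, and extend it by $h(\bar z)=h(z)$. Then $h$ is continuous, $h(\infty)=0$, and
\[
-\kappa\le h\le0,\qquad h=0\ \text{ on }(-\infty,-L_1],\qquad h=-\kappa\ \text{ on }[-iL_2,iL_2].
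\]
By reflection, $h$ is harmonic off these two sets, since $\im H$ is constant on each remaining part of the real axis.

The measure $|dH|/K'$ is a probability measure both on $i(0,\infty)$ and on $(k,1)$. Let $Z_1$ and $Z_2$ denote the random variable $|z(\eta)|$ under the first and the second of these measures. Then $Z_1\ge L_1$ and $0<Z_2\le L_2$. Their densities have at most inverse square root singularities, and
\[
\mathbb P(Z_1>y)\le Cy^{-1/2},\qquad \Ex Z_2^{-1/2}=C\int_k^1|q|^{-3/2}d\eta<\infty .
\]
Adding the normal derivatives of $h$ on the two sides of each cut shows that $\Delta h/2\pi$ is the sum of the laws of $iZ_2$ and $-iZ_2$, minus twice the law of $-Z_1$. There are no point masses, because $h$ is bounded. It follows that
\begin{equation}\label{eq:h}
h(z)=\Ex\log|z^2+Z_2^2|-2\,\Ex\log|z+Z_1| .
\end{equation}
Indeed, the difference of the two sides is harmonic in $\mathbb C$. The right side is bounded below for large $|z|$, since $|z+Z_1|\le(1+|z|)(1+Z_1)$. So the difference is constant, and both sides tend to $0$ as $z\to+\infty$.

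\emph{Step 2: two integrals.} First,
\begin{equation}\label{eq:I1}
\Ex Z_1^{-1}=\frac{k}{L_1K'}\int_0^\infty\frac{dy}{(k^2+y^2)(1+y^2)}=\frac{\pi}{2(1+k)L_1K'}=1 .
\end{equation}
Second, integration by parts along $z=iy$ gives
\[
\int_0^\infty\frac{h(iy)+\kappa}{y^2}\,dy=\int_{L_2}^\infty\frac{dh(iy)}y=\frac{2\pi}{K'}\im\int\frac{dH}z=-\frac{2\pi k}{L_1K'}\im\int\frac{d\eta}{(\eta^2-k^2)(\eta^2-1)} .
\]
The last path runs through the quadrant from a point of $(k,1)$ to $\infty$. Move it to the real axis, indented above the pole $\eta=1$. Only the indentation contributes to the imaginary part, and it gives $-\pi/(2(1-k^2))$. Therefore
\begin{equation}\label{eq:I2}
\int_0^\infty\frac{h(iy)+\kappa}{y^2}\,dy=\frac{\pi^2k}{L_1K'(1-k^2)}=\frac{2\pi k}{1-k}=\delta .
\end{equation}

\emph{Step 3: averaging over dilations.} Let $\tau$ be uniform on $(0,1)$ and independent of $Z_1,Z_2$. Let $Y_l$ be the quantile function of $\tau Z_l$, for $l=1,2$. The density of $\tau Z_l$ at $y>0$ is the nonincreasing function $\Ex[Z_l^{-1}\mathbf 1_{Z_l>y}]$, so $Y_l$ is continuous. For $l=1$ this density is at most $1$ by \eqref{eq:I1}, with equality for $y<L_1$. For $l=2$ it is at most $y^{-1/2}\Ex Z_2^{-1/2}$. Together with the tail bound for $Z_1$, this proves the claims on $Y_1$ and $Y_2$.

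By \eqref{eq:h}, $g(z)=\int_0^1h(z/\tau)\,d\tau$. Hence $g\le0$, $g=0$ on $(-\infty,-L_1]$, and $g(0)=-\kappa$. For $\xi\ne0$,
\[
g(i\xi)+\kappa=|\xi|\int_{|\xi|}^\infty\frac{h(iy)+\kappa}{y^2}\,dy .
\]
The integrand is nonnegative and vanishes for $y\le L_2$, so \eqref{eq:I2} completes the proof.
\end{proof}

Now put $N=m+2$ and define, for $1\le j\le m$,
\[
\xi_j=NY_2(j/N),\qquad n_j=\lceil NY_1(j/N)\rceil,\qquad \Omega(s)=\prod_{j=1}^m(s^2+\xi_j^2),\qquad \Pi(s)=\prod_{j=1}^m(s+n_j).
\]
By \eqref{eq:Y}, the $n_j$ are distinct positive integers, and $n_j=NY_1(p_j)$ for some $p_j\in[j/N,(j+1)/N]$. The zeros of $\Omega$ are at least $c/N$ apart.

\begin{lemma}\label{lem:poly}
For $m\ge2$ the following hold.
\begin{enumerate}
\item[(i)] $|\Omega(i\xi)|\le m^Ce^{\delta|\xi|-\kappa m}|\Pi(i\xi)|^2$ for all real $\xi$.
\item[(ii)] $\Pi(-n)^2\le m^C\,\Omega(n)$ for all integers $n\ge1$.
\item[(iii)] $|\Pi(z)|^2\le m^Ce^{\kappa m-\delta|z|}|\Omega'(z)|$ at every zero $z$ of $\Omega$.
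\item[(iv)] $\Omega(n_j)\le m^C\,\Pi'(-n_j)^2$ for $1\le j\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $m$ is large, since finitely many $m$ are covered by enlarging $C$. Let $Y$ be one of $-Y_1$, $iY_2$, $-iY_2$, and let $z\in\mathbb C$. Put
\[
\phi(p)=\log\frac{|z-Y(p)|}{1+|z|},\qquad \phi_N(p)=\log\frac{\max(|z-Y(p)|,N^{-2})}{1+|z|}.
\]
The closure of the range of $Y$ is a ray or a segment. Let $Y(p_*)$, $p_*\in[0,1]$, be its point nearest to $z$. Then $|z-Y(p)|\ge|Y(p_*)-Y(p)|\ge c|p-p_*|^2$. We also have
\[
\frac{|z-Y|}{1+|z|}\le1+|Y|,\qquad 1+|z|\le|z-Y|+1+|Y| .
\]
By \eqref{eq:Y}, both $|\phi|$ and $|\phi_N|$ are thus at most $C-2\log|p-p_*|-2\log(1-p)$. Their integrals over any set of measure $O(1/N)$ are $O(N^{-1}\log N)$, and they differ only on such a set. On $[1/N,1-1/N]$ the same inequalities give $\phi_N=O(\log N)$. As $\phi_N$ is monotone on each side of $p_*$, its total variation there is $O(\log N)$. Consequently, for any points $p_j\in[j/N,(j+1)/N]$,
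\[
\sum_{j=1}^m\phi_N(p_j)=N\int_0^1\phi\,dp+O(\log N),
\]
uniformly in $z$.

For a monic polynomial $W$ with zeros $z_l$, write $[W](s)=\prod_l\max(|s-z_l|,1/N)$. Apply the last estimate at $z=s/N$ to the three choices of $Y$. The normalizing factors cancel, and we obtain
\begin{equation}\label{eq:disc}
m^{-C}e^{Ng(s/N)}\le\frac{[\Omega](s)}{[\Pi](s)^2}\le m^Ce^{Ng(s/N)}\qquad(s\in\mathbb C).
\end{equation}

On the imaginary axis, $[\Pi]=|\Pi|$ and $|\Omega|\le[\Omega]$. This gives (i). At a zero $z$ of $\Omega$ we have $|z|\le L_2N$, and the separation of the zeros gives $[\Omega](z)\le C|\Omega'(z)|$. The equality case in Lemma~\ref{lem:pot} then gives (iii).

At $s=-n$ we have $[\Omega]=\Omega(n)$ and $|\Pi|\le[\Pi]$. If $n\ge L_1N$, then $g(-n/N)=0$, and (ii) follows. If $n<L_1N$, then $n\le m$ for large $m$, and $n_j=j$ for $j=n$, so $\Pi(-n)=0$. Finally, $[\Pi](-n_j)=|\Pi'(-n_j)|/N$ and $g\le0$, which gives (iv).
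\end{proof}

\section{Approximation Error of the Local Formula}\label{app:main}
We prove Theorem~\ref{thm:main}.

\paragraph{The error of the symbol}
Write $\Psi=1+sf$ and $R_m=1+sf_m$, where $f(s)=\sum a_n/(s+n)$ and $f_m(s)=\sum b_j/(s+\lambda_j)$. Let $s=i\xi$. On sequences with $\sum na_n|v(n)|^2<\infty$ define
\[
\mathfrak a(v,w)=\sum a_n(n+s)v(n)\overline{w(n)},\qquad \ell(v)=\sum a_nv(n),\qquad \|v\|_\xi^2=\sum a_n(n+|\xi|)|v(n)|^2 .
\]
Then $|\mathfrak a(v,w)|\le\|v\|_\xi\|w\|_\xi$ and $|\mathfrak a(v,v)|\ge\|v\|_\xi^2/\sqrt2$. The sequence $v_s(n)=1/(n+s)$ satisfies
\[
\mathfrak a(v_s,w)=\overline{\ell(w)},\qquad \mathfrak a(w,v_{\bar s})=\ell(w),\qquad \ell(v_s)=f(s),\qquad \|v_s\|_\xi^2\le\sqrt2\,\sigma .
\]
By \eqref{eq:ritz}, its Galerkin approximation in $V$ is $v_s^m=\sum_j\overline{\ell(\phi_j)}\,\phi_j/(s+\lambda_j)$, and $\ell(v_s^m)=f_m(s)$. Galerkin orthogonality gives
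\begin{equation}\label{eq:gal}
f(s)-f_m(s)=\mathfrak a(v_s-v_s^m,\,v_{\bar s}-w)\qquad\text{for all }w\in V .
\end{equation}
By C\'ea's lemma, $|f(s)-f_m(s)|\le\sqrt2\,\dist(v_s,V)\dist(v_{\bar s},V)$ in the norm $\|\cdot\|_\xi$.

Let $\varrho(n)=\prod_j(n-n_j)/(n+i\xi_j)$. The sequence $\bigl(1-\varrho(n)/\varrho(-s)\bigr)/(n+s)$ is a polynomial of degree less than $m$ divided by $\prod_j(n+i\xi_j)$, so it lies in $V$. Here $1/\varrho$ is read as $0$ at a pole of $\varrho$. Therefore
\[
\dist(v_s,V)\le\|v_s\|_\xi\,\frac{\sup_{n\ge1}|\varrho(n)|}{|\varrho(-s)|},
\]
and likewise for $\bar s$. Now $|\varrho(n)|^2=\Pi(-n)^2/\Omega(n)$ and $|\varrho(-s)\varrho(-\bar s)|^{-1}=|\Omega(s)|/|\Pi(s)|^2$. With $e_m=\Psi-R_m$, Lemma~\ref{lem:poly}(i) and (ii) give
\begin{equation}\label{eq:sym}
|e_m(i\xi)|\le m^C|\xi|\,e^{\delta|\xi|-\kappa m}.
\end{equation}

We also need bounds that are uniform in $m$. Taking $s=0$ and $w=v_0^m$ in \eqref{eq:gal} shows that $\sum b_j/\lambda_j\le\sigma$. Put $\tilde G(y)=G(y)-\sum b_je^{-\lambda_jy}$ for $y>0$, and $\tilde G(y)=0$ for $y\le0$. For regular $u$, let $w(x)=u(e^x)$. By \eqref{eq:log}, \eqref{eq:avg} and $\lambda_j\ge1$,
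\begin{equation}\label{eq:crude}
\gamma t^\alpha(D^\alpha u-D^\alpha_{R_m}u)(t)=(\tilde G*w')(\log t),\qquad \int|\tilde G(y)|e^{y/2}dy\le4\sigma .
\end{equation}
Since $e_m(s)=s\int\tilde G(y)e^{-sy}dy$, it follows that
\begin{equation}\label{eq:crude2}
|e_m(s)|\le4\sigma|s|\quad(\re s\ge-\tfrac12),\qquad |e_m'(i\xi)|\le C(1+|\xi|).
\end{equation}

\paragraph{Proof of (a)}
Let $\psi_\delta(x)=(2\delta)^{-1}\sech(\pi x/2\delta)$, whose Fourier transform is $\sech(\delta\xi)$. For $\delta'<\delta$, the Poisson formula for a strip gives
\[
w=\psi_{\delta'}*\tfrac12\bigl(w(\cdot+i\delta')+w(\cdot-i\delta')\bigr).
\]
Hence $\|\tilde G*w'\|_\infty\le\|\tilde G*\psi_{\delta'}'\|_1\|u\|_\delta$. Letting $\delta'\to\delta$, we see that it suffices to bound the $L^1$ norm of $\mathcal K=\tilde G*\psi_\delta'$.

The Fourier transform of $\mathcal K$ is $e_m(i\xi)\sech(\delta\xi)$. Integrate it, using \eqref{eq:sym} for $|\xi|\le\kappa m/\delta$ and \eqref{eq:crude2} elsewhere. This gives $\|\mathcal K\|_\infty\le m^Ce^{-\kappa m}$. By \eqref{eq:crude} we also have $|\mathcal K(x)|\le Ce^{-c|x|}$, uniformly in $m$. Using the first bound for $|x|\le\kappa m/c$ and the second elsewhere, we get $\|\mathcal K\|_1\le m^Ce^{-\kappa m}$. \qed

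\paragraph{Proof of (b)}
Let $R=P/Q$ be a local formula of order $m$. Take $\Omega$ and $\Pi$ from Lemma~\ref{lem:poly} with $m+1$ in place of $m$, so that their degrees are $2m+2$ and $m+1$. We first show that
\begin{equation}\label{eq:low}
\max_{\Omega(z)=0}|\Psi(z)-R(z)|\,e^{-\delta|z|}\ge m^{-C}e^{-\kappa m}.
\end{equation}

The divided difference $\mathcal L(F)=\sum_{\Omega(z)=0}F(z)/\Omega'(z)$ vanishes on polynomials of degree at most $2m$. It also satisfies $\mathcal L(1/(s+n))=-1/\Omega(n)$, as $\Omega$ is even. Let $Q^*(s)=\overline{Q(\bar s)}$. Then $\mathcal L$ annihilates $QQ^*$ and $RQQ^*=PQ^*$. Moreover, $sQ(s)Q^*(s)/(s+n)$ differs from $-n|Q(-n)|^2/(s+n)$ by a polynomial of degree at most $2m$. By \eqref{eq:psi},
\begin{equation}\label{eq:ident}
\mathcal L\bigl((\Psi-R)QQ^*\bigr)=\sum_{n\ge1}\frac{na_n|Q(-n)|^2}{\Omega(n)}=:\Sigma,\qquad 0<\Sigma<\infty .
\end{equation}

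Since $na_n\ge\alpha$, Lemma~\ref{lem:poly}(iv) gives $|Q(-n_j)|^2\le\Sigma\,\Omega(n_j)/\alpha\le m^C\,\Sigma\,\Pi'(-n_j)^2$. For imaginary $z$, Lagrange interpolation at the $m+1$ points $-n_j$ yields
\[
|Q(z)|=\Bigl|\sum_j\frac{Q(-n_j)\,\Pi(z)}{(z+n_j)\,\Pi'(-n_j)}\Bigr|\le m^C\sqrt\Sigma\,|\Pi(z)| .
\]
The same bound holds for $Q^*$. Insert both into \eqref{eq:ident} and use Lemma~\ref{lem:poly}(iii):
\[
\Sigma\le m^C\,\Sigma\sum_{\Omega(z)=0}|\Psi(z)-R(z)|\,e^{\kappa m-\delta|z|}.
\]
Dividing by $\Sigma$ proves \eqref{eq:low}.

Let $z=i\xi$ attain the maximum in \eqref{eq:low}, and put
\begin{equation}\label{eq:test}
u(e^x)=e^{-\delta|\xi|}e^{i\xi x}\chi(x),\qquad \chi(x)=\bigl(1+e^{-\pi x/2\delta}\bigr)^{-1}.
\end{equation}
In the strip $\re e^{-\pi x/2\delta}>0$, so $\|u\|_\delta\le1$. Also $u(0)=0$. The operator $Q(\partial_x)^{-1}$ is convolution with a finite measure. By dominated convergence, $\gamma t^\alpha|D^\alpha u-D_R^\alpha u|$ therefore tends to $|\Psi(z)-R(z)|e^{-\delta|z|}$ as $t\to\infty$. \qed

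\paragraph{Proof of (c)}
Constants may now depend on $d$. By \eqref{eq:crude} we may assume that $m$ is large. Extend $w(x)=u(e^x)$ to $x\le\log T+d/2$ by its Taylor series at $\log T$. The extension is smooth and satisfies $\|w^{(j)}\|\le2Mj!\,(2/d)^j$.

Let $1\le n\le m$. Choose a cutoff $\chi_n$ that equals $1$ for $x\le\log T$, vanishes for $x\ge\log T+d/2$, and satisfies $|\chi_n^{(j)}|\le(Cn)^j$ for $j\le2n$. It is obtained by convolving a step function with $2n+1$ normalized indicator functions of length $d/(4n+2)$. By the Leibniz rule, $W=\chi_nw$ satisfies $\|W^{(j)}\|\le2M\Lambda^j$ for $j\le2n$, where $\Lambda=C'n$. Hence
\[
\Phi=(1-\Lambda^{-2}\partial_x^2)^nW\quad\text{satisfies}\quad\|\Phi\|_\infty\le2^{n+1}M .
\]

For $x\le\log T$ we have $\tilde G*w'=\tilde G*W'=\mathcal K*\Phi$, where now $\widehat{\mathcal K}(\xi)=e_m(i\xi)(1+\xi^2/\Lambda^2)^{-n}$. Use \eqref{eq:sym} for $|\xi|\le2\Lambda$, and \eqref{eq:crude2} for the remaining $\xi$ and for the derivative. This gives
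\[
\|\widehat{\mathcal K}\|_2\le m^C\bigl(e^{2\delta\Lambda-\kappa m}+5^{-n}\bigr),\qquad\|\widehat{\mathcal K}'\|_2\le m^C .
\]
Take $n=\lfloor cm\rfloor$, with $c$ so small that $e^{2\delta\Lambda-\kappa m}\le5^{-n}$. The Carlson--Beurling inequality $\|\mathcal K\|_1^2\le C\|\widehat{\mathcal K}\|_2\|\widehat{\mathcal K}'\|_2$ bounds the error by $m^CM(2/\sqrt5)^n$. This decays geometrically in $m$. \qed

\section{Error of the Local Neural Solver}\label{app:solver}
\begin{proof}[Proof of Theorem~\ref{thm:solver}]
The residual \eqref{eq:res} of the exact solution is $r_0=\gamma t^\alpha(D^\alpha_{R_m}u-D^\alpha u)$. Put $z=\tilde u-u$ and $\epsilon=\sup\|r\|+\sup\|r_0\|$. Subtracting the two residuals and using \eqref{eq:avg}, we get
\[
Bz+\gamma t^\alpha\bigl(\Nop(t,\tilde u)-\Nop(t,u)\bigr)=\sum_jb_jM_jz+r-r_0 .
\]
Accretivity with $\eta=\gamma t^\alpha/B$ gives
\begin{equation}\label{eq:ineq}
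(B-\gamma\omega t^\alpha)\|z(t)\|\le\sum_jb_j\bigl(M_j\|z\|\bigr)(t)+\epsilon .
\end{equation}

(a) For $\omega=0$ this implies $B\sup\|z\|\le(B-1)\sup\|z\|+\epsilon$. So $\sup\|z\|\le\epsilon$, and Theorem~\ref{thm:main}(a) bounds $r_0$.

(b) Since $\Psi(p)\to\infty$, we can fix $p>0$ with $\Psi(p)>2\gamma\omega T^\alpha$. By \eqref{eq:sym}, \eqref{eq:crude2} and Vitali's theorem, $R_m(p)\to\Psi(p)$. Hence $R_m(p)\ge2\gamma\omega T^\alpha$ for $m\ge m_0$. Fix $t_0>0$ with $\gamma\omega t_0^\alpha\le1/4$, and let $\phi(t)=1+(t/t_0)^p$. Considering $t\le t_0$ and $t\ge t_0$ separately, we find
\[
R_m(\theta)\phi=1+R_m(p)(t/t_0)^p\ge\gamma\omega t^\alpha\phi+\tfrac12\qquad\text{on }(0,T].
\]
Let $\mu=\sup\|z\|/\phi$. The right side of \eqref{eq:ineq} is at most
\[
\mu\bigl(B\phi-R_m(\theta)\phi\bigr)+\epsilon\le\mu(B-\gamma\omega t^\alpha)\phi-\mu/2+\epsilon .
\]
Therefore $\mu/2-\epsilon\le(B-\gamma\omega t^\alpha)(\mu\phi-\|z\|)\le B(\mu\phi-\|z\|)$. The last expression has infimum $0$, because $\phi$ is bounded. So $\mu\le2\epsilon$ and $\sup\|z\|\le2\phi(T)\epsilon$. Theorem~\ref{thm:main}(c) bounds $r_0$.

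(c) Let $R$ be positive. By \eqref{eq:avg} and a Neumann series, $R(\theta)^{-1}$ is convolution in $\log t$ with a finite measure. For $u\in\Hd$ and $f=D^\alpha u$, the function with zero residual is $\tilde u=u_0+R(\theta)^{-1}(\gamma t^\alpha f)$. Let $\epsilon_*$ be the supremum of $\|\tilde u-u\|_\infty$ over $\|u\|_\delta\le1$. The functions \eqref{eq:test} show that $|\Psi(i\xi)/R(i\xi)-1|\le\epsilon_*e^{\delta|\xi|}$ for every real $\xi$.

We may assume that $\epsilon_*\le\frac12e^{-\kappa(m+3)}$. Lemma~\ref{lem:pot} gives $\delta L_2\le\kappa$, so the points $z$ in \eqref{eq:low} satisfy $\delta|z|\le\kappa(m+3)$. At these points $|R|\le2|\Psi|\le Cm$, and thus $|\Psi-R|e^{-\delta|z|}\le Cm\epsilon_*$. Now \eqref{eq:low} gives the claim.
\end{proof}

\section{Lower Bounds for Other Methods}\label{app:lower}
Let $u$ be regular with $u(0)=0$, and let $w(x)=u(e^x)$. At a time $t=e^x$ where $u(t)=0$, integration by parts in \eqref{eq:log} gives
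\begin{equation}\label{eq:past}
\gamma t^\alpha D^\alpha u(t)=\int_0^\infty G'(y)\,w(x-y)\,dy,\qquad -G'(y)=\sum_{n\ge1}na_ne^{-ny}\ge\alpha e^{-y}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Run the rule on the zero function. Let $e^{x_1},\dots,e^{x_m}$ be the nodes it uses, repeated according to the number of data, with arbitrary nodes added if there are fewer than $m$. Let $x_0=0$. With $\chi$ from \eqref{eq:test}, put
\[
w(x)=\chi(x)^{2\delta\beta/\pi}\prod_{j=0}^m\tanh^2\frac{\pi(x-x_j)}{4\delta}.
\]
Then $|w(x)|\le\min(1,e^{\beta\re x})$ in the strip, $w\ge0$ on $\mathbb R$, and $w(0)=0$. The rule receives only zeros for both $u$ and $-u$, so its error on one of them is at least $|D^\alpha u(1)|$. We have $\int_{\mathbb R}\log\tanh^2(\pi x/4\delta)\,dx=-2\pi\delta$. For any $L>0$, \eqref{eq:past} and Jensen's inequality give
\[
\gamma|D^\alpha u(1)|\ge\alpha\int_{-L}^0e^xw(x)\,dx\ge\alpha\,2^{-2\delta\beta/\pi}L\exp\Bigl(-(1+\beta)L-\frac{2\pi\delta(m+1)}L\Bigr).
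\]
Take $L=\sqrt{m+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $L\ge2$ be a number to be fixed at the end. The constants below do not depend on $L$. Take an even smooth $\psi$ with $0\le\psi\le1$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. For $\boldsymbol c\in\mathbb R^{m+1}$ with $\sum|c_j|=1$, put
\[
\varphi(x)=e^{-mx^2}\psi(x/L),\qquad u_{\boldsymbol c}(e^x)=w_{\boldsymbol c}(x)=\sum_{j=0}^mc_j\,\varphi(x+L+j/m).
\]
Then $|w_{\boldsymbol c}|\le1$, and $w_{\boldsymbol c}$ vanishes for $x\ge-1$. Let $u_1$ be the same sum without the cutoff $\psi$, and let $u_2=u_{\boldsymbol c}-u_1$. We have
\[
\|u_1\|_\delta\le e^{\delta^2m},\qquad\|u_2\|_\infty+\|\theta u_2\|_\infty\le Ce^{-mL^2/32}.
\]
By the Borsuk--Ulam theorem, $S(u_{\boldsymbol c})=S(-u_{\boldsymbol c})$ for some $\boldsymbol c$. The outputs for these two inputs agree on $[1,\infty)$, so \eqref{eq:robust} gives
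\begin{equation}\label{eq:bu}
\sup_{t\ge1}t^\alpha|D^\alpha u_{\boldsymbol c}(t)|\le\varepsilon e^{\delta^2m}+CC_0e^{-mL^2/32}.
\end{equation}

It remains to bound the left side from below. By \eqref{eq:past}, $\gamma t^\alpha D^\alpha u_{\boldsymbol c}(t)=-F(1/t)$ for $t\ge1$. Here $F(\zeta)=\sum_{n\ge1}F_n\zeta^n$ and, with $p(\zeta)=\sum_jc_j\zeta^j$,
\[
F_n=na_n\int w_{\boldsymbol c}(x)e^{nx}dx=na_n\,e^{-nL}\,p(e^{-n/m})\int\varphi(x)e^{nx}dx .
\]
The first expression gives $|F_n|\le e^{-n}$, so $|F|\le3$ for $|\zeta|\le2$. In the second, $na_n\ge\alpha$, and $\int\varphi e^{nx}dx\ge\int\varphi\,dx\ge cm^{-1/2}$ because $\varphi$ is even and nonnegative.

The points $\zeta_n=e^{-n/m}$, $1\le n\le m+1$, satisfy $|\zeta_n-\zeta_{n'}|\ge e^{-2}|n-n'|/m$. Lagrange interpolation at these points gives
\[
1=\sum_j|c_j|\le\max_n|p(\zeta_n)|\sum_{n=1}^{m+1}\frac{(2e^2m)^m}{(n-1)!\,(m+1-n)!}\le(4e^3)^m\max_n|p(\zeta_n)| .
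\]
Hence $\max_{|\zeta|=1}|F|\ge\max_n|F_n|\ge e^{-CLm}$. The two-constants theorem in the disc $|\zeta|<2$ slit along $[0,1]$ gives an absolute constant $\nu>0$ with
\[
\max_{|\zeta|=1}|F|/3\le\Bigl(\max_{[0,1]}|F|/3\Bigr)^{\nu}.
\]
So the left side of \eqref{eq:bu} is at least $e^{-C'Lm}$. Fix $L$ so large that $CC_0e^{-mL^2/32}\le\frac12e^{-C'Lm}$ for all $m\ge1$. Then $\varepsilon\ge\frac12e^{-(C'L+\delta^2)m}$.
\end{proof}

\end{document}
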